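\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{\textbf{Optimal Rates for the Method of Cyclic Projections on Dense Sets of Starting Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast cyclic projections onto $m\ge3$ closed subspaces of a Hilbert space must converge on a dense set of starting points. A nonincreasing sequence $(a_k)\subset(0,1]$ is such a rate for every choice of the subspaces if and only if $\sum_k(k^{-1}|\log a_k|)^{(2m-2)/(m-2)}<\infty$. The known super-polynomial convergence is therefore stretched exponential, with critical exponent $m/(2m-2)$. In particular, there are three subspaces for which no orbit converges linearly, unless it is annihilated by the first projection. When arbitrary affine combinations of the iterates are allowed, the same criterion holds with the power $2m/(m-2)$. Finally, if the starting point has to serve all cyclic orders, or a random order, then the best polynomial rate drops to $k^{-1/2}$.
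\end{abstract}

\section{Introduction}

Consider closed linear subspaces $M_1,\ldots,M_m$ of a real Hilbert space $\mathcal H$, with intersection $M$. We write $P_j$ and $P_M$ for the orthogonal projections onto $M_j$ and $M$. Starting from $y_0\in\mathcal H$, the method of cyclic projections generates the points
\begin{equation}\label{int:yk}
 y_k:=T^ky_0,\qquad\text{where}\quad T:=P_m\cdots P_1 .
\end{equation}
By the theorems of von Neumann \cite{Neumann} and Halperin \cite{Halperin}, the error
\begin{equation}
 e_k(y_0):=\|y_k-P_My_0\|
\end{equation}
always tends to zero. Its worst-case behaviour is described by the following dichotomy; see \cite{BBL,BDH,DH}.

\begin{theorem}\label{thm:dichotomy}
If $\sum_{j=1}^mM_j^\perp$ is closed, then $e_k(y_0)$ tends to zero linearly for every $y_0$. Otherwise, for every positive null sequence $(a_k)$, some $y_0$ satisfies $e_k(y_0)\ge a_k$ for all $k$.
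\end{theorem}

In the second case, a rate can hold only for part of the starting points, and one looks for rates which hold on a dense set. Answering a question of Borodin and Kopeck\'a \cite{BK}, Reich and Zalas \cite[Theorem 4.3]{RZ} found the best polynomial rate on a dense subspace which does not depend on the order of the projections.

\begin{theorem}\label{thm:RZ}
If $y_0\in Y:=M\oplus\sum_{j=1}^mM_j^\perp$, then $e_k(y_0)=\mathcal O(k^{-1/2})$. Unless $\sum_{j=1}^mM_j^\perp$ is closed, no exponent larger than $1/2$ is valid on all of $Y$.
\end{theorem}

Smaller dense subspaces, adapted to $T$, give faster convergence. The strongest general result of this kind known to us is due to Badea and Seifert \cite[Theorem 4.3]{BS}.

\begin{theorem}\label{thm:BS}
There is a dense subspace of $\mathcal H$ on which $e_k(y_0)=o(k^{-\alpha})$ for every $\alpha>0$.
\end{theorem}

How far can this go? For $m=2$, the spectral theorem for $P_1P_2P_1$ provides a dense set of starting points with linear convergence. For $m\ge3$ there is no such reduction to a self-adjoint operator, and we shall see that the conclusion itself fails.

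We ask the same question about accelerated versions of the method. The line search of Gearhart and Koshy \cite{GK,BDHP}, like any Krylov subspace method for the equation $(I-T)y=0$, produces after $k$ cycles an affine combination of $y_0,\ldots,y_k$. However its coefficients are selected, the error is at least
\begin{equation}\label{int:Ek}
 E_k(y_0):=\min\Big\{\Big\|\sum_{l=0}^kc_ly_l-P_My_0\Big\|\colon c_l\in\mathbb R,\ \sum_{l=0}^kc_l=1\Big\}.
\end{equation}

From now on $m\ge3$ is fixed. By a \emph{rate} we mean a nonincreasing sequence $(a_k)_{k\ge1}$ in $(0,1]$. A rate is \emph{guaranteed for $e_k$} if, for every $\mathcal H$ and all $M_1,\ldots,M_m$, the points $y_0$ with $e_k(y_0)=\mathcal O(a_k)$ are dense in $\mathcal H$. Rates guaranteed for $E_k$ are defined in the same way. Our contributions are the following.

\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item A rate is guaranteed for $e_k$ if and only if
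\begin{equation}\label{int:criterion}
 \sum_{k=1}^\infty\Big(\frac{|\log a_k|}{k}\Big)^{\frac{2m-2}{m-2}}<\infty .
\end{equation}
For instance, $\exp(-k^\alpha)$ is guaranteed exactly when $\alpha<m/(2m-2)$. Thus $\exp(-\sqrt k)$ is guaranteed for any number of subspaces.

\item A rate is guaranteed for $E_k$ if and only if \eqref{int:criterion} holds with the power $2m/(m-2)$. Acceleration thus raises the critical exponent to $1/2+1/m$ and no further.

\item One explicit family of $m$ subspaces excludes all the remaining rates, and it does so for every starting point with $P_1y_0\ne0$. From such points neither the method nor any of the above accelerations converges linearly.

\item These fast rates depend on knowing the order. There are $m$ subspaces for which no $y_0\neq0$ has error $\mathcal O(k^{-1/2-\varepsilon})$, $\varepsilon>0$, for all cyclic orders. Random projections meet the same barrier almost surely. Hence no order-independent replacement for $Y$ improves the exponent in Theorem \ref{thm:RZ} in general.
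\end{enumerate}

Statements \textbf{(C1)}--\textbf{(C3)} form Theorem \ref{thm:main} and Corollary \ref{cor:exp}, while \textbf{(C4)} is Theorem \ref{thm:order}.

Several ingredients have a history. Numerical ranges entered this subject through Delyon and Delyon \cite{DD}. Swartworth et al.\ \cite{Swartworth} determined the union of the numerical ranges of products of a given number of projections, and the angle in Lemma \ref{lem:range} can be read off from their work. Horbachuk and Horbachuk \cite{HH} showed that a stable bounded analytic semigroup of angle $\vartheta$ has a dense set of orbits which are $\mathcal O(\exp(-t^\alpha))$, for each $\alpha<\pi/(2\pi-2\vartheta)$. The sufficiency of $\alpha<m/(2m-2)$ in \textbf{(C1)} is a discrete counterpart of their result with $\vartheta=\pi/m$. To reach the exact criteria we use infinite products and the logarithmic integral, as in the Denjoy--Carleman theorem; see \cite{Koosis}.

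Section \ref{sec:product} relates products of $m$ projections to a sector of half-angle $\pi/2-\pi/m$. Section \ref{sec:sector} contains the function theory on this sector. The main theorem is proved in Section \ref{sec:fixed}, and Section \ref{sec:order} treats the dependence on the order. The proofs are carried out in complex spaces, and the Appendix transfers them to real ones.

\section{Product Spaces and Roots of Unity}\label{sec:product}

We shall use the constants
\begin{equation}
 \zeta:=e^{2\pi\ii/m},\quad \theta:=\frac\pi2-\frac\pi m,\quad
 \gamma:=\frac{\pi}{2\theta}=\frac m{m-2},\quad
 \delta:=\frac{\pi}{2\pi-2\theta}=\frac m{m+2}.
\end{equation}
The powers in \textbf{(C1)} and \textbf{(C2)} are $1+\gamma$ and $1+\gamma/\delta$, respectively. Put
\begin{equation}
 \Sigma:=\{w\in\mathbb C\setminus\{0\}\colon|\arg w|\le\theta\},\qquad
 K:=\Big\{w\in\overline\Sigma\colon|w|^2\le\frac{2m}{m+1}\re w\Big\}.
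\end{equation}
The set $K$ is compact, convex and symmetric about the real axis. It contains $1$ and coincides with $\overline\Sigma$ near $0$.

It is convenient to observe the iterates inside $M_1$. Define operators on $M_1$ by
\begin{equation}
 S:=P_1P_m\cdots P_2|_{M_1},\qquad A:=I-S .
\end{equation}
Since $P_1T=SP_1$, every polynomial $Q$ satisfies
\begin{equation}\label{eq:intertwine}
 P_1Q(T)=Q(S)P_1 .
\end{equation}
The fixed points of both $S$ and $S^*$ are the elements of $M$, whence
\begin{equation}\label{eq:decomp}
 \mathcal H=M_1^\perp\oplus M\oplus\overline{A(M_1)} .
\end{equation}

\begin{lemma}\label{lem:range}
If $\mathcal H$ is complex, then $\langle Ax,x\rangle\in K$ for every unit vector $x\in M_1$.
\end{lemma}

\begin{proof}
Let $x_1:=x$ and $x_j:=P_jx_{j-1}$ for $j=2,\ldots,m$, and put $w:=\langle Ax,x\rangle$. We have $\langle x_j-x_{j-1},x_j\rangle=0$ for $j\ge2$, while $\langle x_1-x_m,x_1\rangle=w$. Therefore
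\[
 w=\langle\mathbf x-\mathbf R\mathbf x,\mathbf x\rangle,
\]
where $\mathbf x:=(x_1,\ldots,x_m)$ and $\mathbf R$ is the cyclic right shift on the orthogonal sum $\mathcal H^m$. The operator $\mathbf R$ is unitary and $\mathbf R^m=I$. Hence $w$ is a nonnegative combination of the numbers
\[
 1-\zeta^l=2\sin(\pi l/m)\,e^{\ii(\pi l/m-\pi/2)}\in\Sigma,\qquad l=1,\ldots,m-1,
\]
and so $w\in\overline\Sigma$. Next, $Sx$ is reached from $x$ in $m$ steps whose squared lengths add up to $1-\|Sx\|^2$. This gives
\[
 \|Ax\|^2\le m(1-\|Sx\|^2)=m(2\re w-\|Ax\|^2).
\]
Since $|w|\le\|Ax\|$, we conclude that $w\in K$.
\end{proof}

Both of our examples come from the next lemma. It is a form of the Naimark dilation; compare Mirman's theorem \cite{Mirman} on operators with numerical range in a triangle. Indices of subspaces are read modulo $m$.

\begin{lemma}\label{lem:model}
Let $B_0,B_+,B_-$ be positive semidefinite operators on a separable, infinite-dimensional complex Hilbert space $\mathcal K$, with $B_0+B_++B_-=I$. Put
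\[
 Z_s:=B_0+\zeta^sB_++\zeta^{-s}B_-,\qquad s\in\mathbb Z/m\mathbb Z .
\]
There are a separable Hilbert space $\mathcal H$ and isometries $V_j\colon\mathcal K\to\mathcal H$ whose ranges $M_j$ satisfy $\bigcap_jM_j^\perp=\{0\}$ and
\begin{equation}\label{eq:model}
 P_lV_j=V_lZ_{l-j}.
\end{equation}
In particular, $SV_1=V_1Z_1^m$.
\end{lemma}

\begin{proof}
Define $V_ju:=(B_0^{1/2}u,\ \zeta^{-j}B_+^{1/2}u,\ \zeta^{j}B_-^{1/2}u)\in\mathcal K^3$, and let $\mathcal H$ be the closed span of the ranges of these maps. Then $V_l^*V_j=Z_{l-j}$ and $Z_0=I$. Thus each $V_l$ is an isometry, $P_l=V_lV_l^*$, and \eqref{eq:model} follows.
\end{proof}

\section{Holomorphic Functions on a Sector}\label{sec:sector}

The original and the accelerated method are treated together, by means of a parameter $\eta$ which equals $1$ for the former and $\delta$ for the latter. We write $K_r:=\{w\in K\colon\re w\ge r\}$ and note that
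\begin{equation}\label{eq:tip}
 |w|\le r/\cos\theta\qquad\text{for }w\in K\setminus K_r .
\end{equation}
The first lemma uses Faber polynomials in a way familiar from the analysis of GMRES \cite{Beckermann}.

\begin{lemma}\label{lem:poly}
Let $\eta\in\{1,\delta\}$. There are $c,C>0$, depending only on $m$, with the following property. For all $n\ge1$ and $0<r\le1/2$, some real polynomial $Q$ of degree at most $n$ satisfies $Q(0)=1$ and
\begin{equation}\label{eq:poly}
 |Q|\le4e^{-cnr^\eta}\ \text{ on }K_r,\qquad |Q|\le4e^{Cnr^\eta}\ \text{ on }K .
\end{equation}
For $\eta=1$ one can take $Q(w)=(1-w)^n$.
\end{lemma}

\begin{proof}
On $K$ we have $|1-w|^2\le1-\frac2{m+1}\re w$, which settles the case $\eta=1$.

Let $\eta=\delta$. Denote by $g$ and $g_r$ the Green functions of the complements of $K$ and $K_r$ with pole at infinity, extended by zero to these sets. The map $w\mapsto(-w)^\delta$ sends the part of $\mathbb C\setminus K$ near $0$ onto a half-disc. In this coordinate $g$ is positive and harmonic, and vanishes on the diameter. By reflection it extends harmonically across the diameter, where its inner normal derivative is positive. Since $g$ is continuous, positive off $K$ and of logarithmic growth, it follows that
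\begin{equation}\label{eq:green}
 g(w)\le C_1|w|^\delta\quad(w\in\mathbb C),\qquad g(-r)\ge c_1r^\delta\quad(0<r\le1/2).
\end{equation}
We have $g_r\ge g$, and $g_r$ is positive and harmonic in the disc $|w+r|<2r$. Harnack's inequality yields
\begin{equation}\label{eq:gr1}
 g_r(0)\ge\tfrac13g_r(-r)\ge cr^\delta .
\end{equation}
By convexity, $K_r$ contains $r+(1-r)K$. Hence \eqref{eq:tip} and \eqref{eq:green} give
\begin{equation}\label{eq:gr2}
 g_r(w)\le g\Big(\frac{w-r}{1-r}\Big)\le Cr^\delta\qquad\text{for }w\in K\setminus K_r .
\end{equation}

Let $\Phi$ map the exterior of $K_r$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$, so that $|\Phi|=e^{g_r}$. The Faber polynomial $\Phi_n$ is the polynomial part of $\Phi^n$ at infinity. It is real, by symmetry. As $K_r$ is convex, a theorem of K\"ovari and Pommerenke \cite[Theorem 2]{KP} states that $|\Phi_n-\Phi^n|\le1$ outside $K_r$. Together with the maximum principle, this gives $|\Phi_n|\le2e^{ng_r}$ on $\mathbb C$, as well as $|\Phi_n(0)|\ge e^{ng_r(0)}-1$. Take $Q:=\Phi_n/\Phi_n(0)$ if $e^{ng_r(0)}\ge2$, and $Q:=1$ otherwise. In both cases $|Q|\le4e^{n(g_r-g_r(0))}$, and \eqref{eq:poly} follows from \eqref{eq:gr1} and \eqref{eq:gr2}.
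\end{proof}

These polynomials are small away from the vertex of $K$. We now construct functions which are small near the vertex, on all scales at once. Let $\mathcal A(K)$ be the algebra of continuous functions on $K$ which are holomorphic in its interior.

\begin{lemma}\label{lem:multiplier}
Let $\eta\in\{1,\delta\}$ and let $(a_k)$ be a rate with $\sum_k(|\log a_k|/k)^{1+\gamma/\eta}<\infty$. Then, for all $j$ and $N$ from some index on, there are real polynomials $Q_j$ and functions $f_N\in\mathcal A(K)$ such that:
\begin{enumerate}[(i)]
\item $\deg Q_j\le2^j$ and $Q_j(0)=1$, with $Q_j(w)=(1-w)^{2^j}$ if $\eta=1$;
\item $|Q_jf_N|\le4a_{2^{j+1}}$ on $K$ whenever $j\ge N$;
\item $wf_N(w)\to w$ uniformly on $K$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ and $C$ be as in Lemma \ref{lem:poly}. Put $n_j:=1+\lfloor|\log a_{2^{j+1}}|\rfloor$ and define $r_j>0$ by $c2^jr_j^\eta=n_j$. For $2^{j+1}\le k<2^{j+2}$ we have $n_j/2^j\le4(1+|\log a_k|)/k$. Consequently,
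\begin{equation}\label{eq:condense}
 \sum_jn_jr_j^\gamma=c^{-\gamma/\eta}\sum_j2^j\Big(\frac{n_j}{2^j}\Big)^{1+\gamma/\eta}<\infty .
\end{equation}
In particular, $r_j\le1/2$ for large $j$. For such $j$, Lemma \ref{lem:poly} with $n=2^j$ and $r=r_j$ provides $Q_j$ as in (i) with
\begin{equation}\label{eq:Qj}
 |Q_j|\le4e^{-n_j}\ \text{ on }K_{r_j},\qquad|Q_j|\le4e^{Ln_j}\ \text{ on }K,
\end{equation}
where $L:=C/c$. Set $\varepsilon_j:=e^{L+1}(r_j/\cos\theta)^\gamma$ and
\[
 f_N(w):=\prod_{j\ge N}(1+\varepsilon_jw^{-\gamma})^{-n_j}\quad(w\in\Sigma),\qquad f_N(0):=0 .
\]
Because $\gamma\theta=\pi/2$, we have $\re w^{-\gamma}\ge0$ on $\Sigma$. Hence
\begin{equation}\label{eq:factors}
 \Big|\frac1{1+\varepsilon_jw^{-\gamma}}\Big|\le\min\Big\{1,\frac{|w|^\gamma}{\varepsilon_j}\Big\},\qquad
 \Big|1-\frac1{1+\varepsilon_jw^{-\gamma}}\Big|\le\frac{\varepsilon_j}{|w|^{\gamma}} .
\end{equation}
By \eqref{eq:condense} and \eqref{eq:factors}, the product converges locally uniformly on $\Sigma$ and tends to $0$ as $w\to0$. Thus $f_N\in\mathcal A(K)$. Moreover,
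\[
 |1-f_N(w)|\le\min\Big\{2,\ |w|^{-\gamma}\sum_{j\ge N}n_j\varepsilon_j\Big\},
\]
which implies (iii). Finally, let $j\ge N$. We have $|f_N|\le1$ on $K$, while \eqref{eq:tip} and \eqref{eq:factors} give $|f_N|\le e^{-(L+1)n_j}$ on $K\setminus K_{r_j}$. In view of \eqref{eq:Qj}, we obtain $|Q_jf_N|\le4e^{-n_j}\le4a_{2^{j+1}}$ on all of $K$.
\end{proof}

The third lemma works in the opposite direction. It involves the M\"obius map
\begin{equation}\label{eq:phi}
 \varphi(w):=1-\kappa\,\frac w{1+w},\qquad\kappa:=\sin^2(\pi/m).
\end{equation}

\begin{lemma}\label{lem:lower}
Let $F\not\equiv0$ be holomorphic on a connected neighbourhood of $\Sigma\cup\{\infty\}$ in the Riemann sphere, with $|F|\le1$ on $\Sigma$. For $k\ge1$, let $\omega_k\ge0$ and let $R_k$ be a polynomial of degree at most $k$ such that $R_k(1)=1$ and
\begin{equation}\label{eq:small}
 |R_k(\varphi(w)^m)F(w)|\le e^{-\omega_k},\qquad w\in\Sigma .
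\end{equation}
Then $\sum_k(\omega_k/k)^{1+\gamma/\delta}<\infty$. If $R_k(z)=z^k$ for all $k$, then even $\sum_k(\omega_k/k)^{1+\gamma}<\infty$.
\end{lemma}

\begin{proof}
For $s>0$, put $h(s):=-\log|F(se^{\ii\theta})F(se^{-\ii\theta})|\in[0,\infty]$. The boundary values of a nonzero bounded holomorphic function $f$ on the right half-plane satisfy $\int_{\mathbb R}|\log|f(\ii t)||\,(1+t^2)^{-1}dt<\infty$; see \cite[Chapter III]{Koosis}. Applied to $f(\xi)=F(\xi^{1/\gamma})$, this shows that $h(s)s^{\gamma-1}$ is integrable on every bounded interval $(0,t)$. Also, $h(s)=\mathcal O(\log s)$ as $s\to\infty$, because $F$ has at most a zero of finite order at infinity. Therefore
\begin{equation}\label{eq:hint}
 \int_0^1h(rt)r^{\gamma-1}dr=t^{-\gamma}\int_0^th(s)s^{\gamma-1}ds\le C_F\log(2+t),\qquad t\ge1/4 .
\end{equation}

Let $\eta:=1$ if $R_k(z)=z^k$ for all $k$, and $\eta:=\delta$ otherwise. We shall find a function $H\ge0$ such that
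\begin{equation}\label{eq:H}
 \int_0^1H(r)r^{\gamma-1}dr<\infty\quad\text{and}\quad\omega_k\le H(r)+2mkr^\eta\quad(k\ge1,\ 0<r\le1/4).
\end{equation}

\emph{The case $\eta=1$.} We have $|\varphi(re^{\ii\theta})|\ge1-r\ge e^{-2r}$. Hence \eqref{eq:small} gives \eqref{eq:H} with $H:=h$.

\emph{The case $\eta=\delta$.} On the unit disc, consider
\[
 \psi(\xi):=\xi\,(1-\xi)^{-1/\gamma}(1+\xi)^{-1/\delta}.
\]
Since $1/\gamma+1/\delta=2$, we have
\[
 \frac{\xi\psi'(\xi)}{\psi(\xi)}=\frac1{2\gamma}\,\frac{1+\xi}{1-\xi}+\frac1{2\delta}\,\frac{1-\xi}{1+\xi}.
\]
This has positive real part, so $\psi$ is starlike and, in particular, injective \cite[Section 2.5]{Duren}. It extends to a continuous map of the closed disc into the Riemann sphere, with $\psi(\pm1)=\infty$. For $0<t<\pi$,
\[
 \arg\psi(e^{\pm\ii t})=\pm\Big(t-\frac{t-\pi}{2\gamma}-\frac t{2\delta}\Big)=\pm\theta,\qquad|\psi(e^{\pm\ii t})|\ge\frac14 .
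\]
Define
\[
 H(r):=\frac1{2\pi}\int_{-\pi}^{\pi}h\big(r|\psi(e^{\ii t})|\big)\,dt .
\]
The first part of \eqref{eq:H} follows from \eqref{eq:hint} and Tonelli's theorem, as $\log(2+|\psi|)$ is integrable on the circle.

Fix $0<r\le1/4$. The equation $r\psi(\xi_0)=-1$ has exactly one solution in the closed disc. It is simple and lies in $(-1,0)$. From $1/r=|\psi(\xi_0)|\le(1-|\xi_0|)^{-1/\delta}$ and $r^\delta\le1/2$ we get
\[
 |\xi_0|\ge1-r^\delta\ge e^{-2r^\delta}.
\]
The only pole of $\varphi$ is $-1$. Hence
\[
 \Psi(\xi):=R_k\big(\varphi(r\psi(\xi))^m\big)\Big(\frac{\xi-\xi_0}{1-\xi_0\xi}\Big)^{mk}
\]
is holomorphic in the disc and continuous on its closure, and $|\Psi(0)|=|\xi_0|^{mk}$. By \eqref{eq:small}, we have $\log|\Psi|\le-\omega_k+h(r|\psi|)$ almost everywhere on the circle. The subharmonicity of $\log|\Psi|$ now gives
\[
 -2mkr^\delta\le\log|\Psi(0)|\le-\omega_k+H(r),
\]
which is the second part of \eqref{eq:H}.

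\emph{Summation.} Put $\rho_k:=(\omega_k/(4mk))^{1/\eta}$ and let $0<r\le1/4$. If $\rho_k\ge r$, then \eqref{eq:H} implies $2mkr^\eta\le H(r)$. So there are at most $H(r)r^{-\eta}$ such indices $k$, and
\[
 \sum_k\min\{\rho_k,\tfrac14\}^{\gamma+\eta}
 =(\gamma+\eta)\int_0^{1/4}\#\{k\colon\rho_k\ge r\}\,r^{\gamma+\eta-1}dr<\infty .
\]
Thus $\sum_k\rho_k^{\gamma+\eta}<\infty$, that is, $\sum_k(\omega_k/k)^{1+\gamma/\eta}<\infty$. As $\delta<1$, both assertions follow.
\end{proof}

\section{Fixed Order of Projections}\label{sec:fixed}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $p:=\frac{2m-2}{m-2}$ and $q:=\frac{2m}{m-2}$, and let $(a_k)$ be a rate.
\begin{enumerate}[(i)]
\item The rate is guaranteed for $e_k$ if and only if $\sum_k(|\log a_k|/k)^p<\infty$.
\item The rate is guaranteed for $E_k$ if and only if $\sum_k(|\log a_k|/k)^q<\infty$. In that case it is achieved on a dense subspace with coefficients in \eqref{int:Ek} which depend only on $m$, $k$ and the rate.
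\item There are closed subspaces $M_1,\ldots,M_m$ of $\ell^2$, with $M_1\neq\{0\}$ and $M=\{0\}$, such that every $y_0\notin M_1^\perp$ satisfies $e_k(y_0)\ge E_k(y_0)>0$ for all $k$ and
\begin{equation}\label{eq:main}
 \sum_{k=1}^\infty\Big(\frac{|\log e_k(y_0)|}{k}\Big)^p<\infty,\qquad
 \sum_{k=1}^\infty\Big(\frac{|\log E_k(y_0)|}{k}\Big)^q<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency in (i) and (ii).} Let $\eta:=1$ for (i) and $\eta:=\delta$ for (ii), and take $Q_j$ and $f_N$ from Lemma \ref{lem:multiplier}. Put
\begin{equation}\label{eq:D}
 D:=\big\{y\in\mathcal H\colon\|TQ_j(I-T)y-P_My\|=\mathcal O(a_{2^{j+1}})\text{ as }j\to\infty\big\}.
\end{equation}
We claim that this linear subspace is dense. By the Appendix, we may assume that $\mathcal H$ is complex.

The theorem of Crouzeix and Palencia \cite{CP} states that, for every polynomial $f$, the norm $\|f(A)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ over $\{\langle Ax,x\rangle\colon\|x\|=1\}$. By Lemma \ref{lem:range},
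\begin{equation}\label{eq:calculus}
 \|f(A)\|\le3\max_K|f| .
\end{equation}
Polynomials are uniformly dense in $\mathcal A(K)$, since $K$ is convex. So $f\mapsto f(A)$ extends to a homomorphism on $\mathcal A(K)$ which still satisfies \eqref{eq:calculus}.

Clearly, $D$ contains $M_1^\perp$ and $M$. Let $x\in M_1$ and $y:=Af_N(A)x$. Then $P_My=0$ by \eqref{eq:decomp}. Using $T=TP_1$, \eqref{eq:intertwine} and Lemma \ref{lem:multiplier}(ii), we get
\[
 \|TQ_j(I-T)y\|=\|TQ_j(A)f_N(A)Ax\|\le12\,a_{2^{j+1}}\|Ax\|,\qquad j\ge N .
\]
Thus $y\in D$. By Lemma \ref{lem:multiplier}(iii), $Af_N(A)x\to Ax$ as $N\to\infty$. The claim now follows from \eqref{eq:decomp}.

Let $y_0\in D$ and $2^j<k\le2^{j+1}$. The point $TQ_j(I-T)y_0$ is an affine combination of $y_0,\ldots,y_k$, and $a_{2^{j+1}}\le a_k$. This proves sufficiency in (ii), including the statement about the coefficients. If $\eta=1$, this point is $y_{2^j+1}$. Since $e_k(y_0)$ is nonincreasing in $k$, sufficiency in (i) follows as well.

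\medskip
\emph{Proof of (iii).} Let $\Delta$ be the open triangle with vertices $1,\zeta,\bar\zeta$. Let $\mathcal K$ be its Bergman space, that is, the closed subspace of holomorphic functions in $L^2(\Delta)$. The barycentric coordinates $b_0,b_+,b_-\ge0$ on $\Delta$ satisfy
\[
 b_0(z)+b_+(z)+b_-(z)=1,\qquad b_0(z)+\zeta b_+(z)+\bar\zeta b_-(z)=z .
\]
Let $B_0,B_+,B_-$ be the compressions to $\mathcal K$ of the operators of multiplication by these functions, and take the subspaces given by Lemma \ref{lem:model}. Multiplication by $z$ leaves $\mathcal K$ invariant, so it coincides with $Z_1$. Hence $V_1$ identifies $S$ with multiplication by $z^m$. In particular, $A$ is injective and $M=\{0\}$.

We need a pointwise estimate for functions in $\mathcal K$. Observe that $1-\Delta$ consists of the interior points of $\Sigma$ with real part less than $2\kappa$. For $w\in\Sigma$ and $v:=w/(1+w)$, we have $|v|\le1$ and
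\[
 v=|v|^2+\frac w{|1+w|^2}\in|v|^2+\Sigma .
\]
It follows that $\Delta$ contains the open disc with centre $\varphi(w)=1-\kappa v$ and radius $\kappa|v|^2\sin\theta$. The mean value property on this disc gives, with $c_0:=\sqrt\pi\,\kappa\sin\theta$,
\begin{equation}\label{eq:pointwise}
 c_0\Big|\frac w{1+w}\Big|^2|u(\varphi(w))|\le\|u\|,\qquad u\in\mathcal K,\ w\in\Sigma .
\end{equation}

Now let $y_0\notin M_1^\perp$. Rescaling does not affect \eqref{eq:main}, so we assume that $\|y_0\|=1$. Write $P_1y_0=V_1u$, where $u\ne0$, and put
\[
 F(w):=c_0\Big(\frac w{1+w}\Big)^2u(\varphi(w)).
\]
This is a nonzero holomorphic function on $\varphi^{-1}(\Delta)$, which is a connected neighbourhood of $\Sigma\cup\{\infty\}$. Given a polynomial $R$, we apply \eqref{eq:pointwise} to $R(z^m)u(z)$ and use \eqref{eq:intertwine} to obtain
\begin{equation}\label{eq:key}
 |R(\varphi(w)^m)F(w)|\le\|R(S)P_1y_0\|\le\|R(T)y_0\|,\qquad w\in\Sigma .
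\end{equation}
The choice $R=1$ shows that $|F|\le1$ on $\Sigma$. By \eqref{int:Ek}, we have $E_k(y_0)=\|R_k(T)y_0\|$ for some $R_k$ of degree at most $k$ with $R_k(1)=1$. Hence \eqref{eq:key} gives $0<E_k(y_0)\le e_k(y_0)\le1$. Both series in \eqref{eq:main} converge by Lemma \ref{lem:lower}, applied first to $z^k$ with $\omega_k=|\log e_k(y_0)|$, and then to $R_k$ with $\omega_k=|\log E_k(y_0)|$.

\medskip
\emph{Necessity in (i) and (ii).} Suppose that $(a_k)$ is guaranteed for $e_k$, and take the subspaces from (iii). Since $M_1^\perp$ is not dense, some $y_0\notin M_1^\perp$ has $e_k(y_0)=\mathcal O(a_k)$. Then $|\log a_k|\le|\log e_k(y_0)|+\mathcal O(1)$, and the series in (i) converges by \eqref{eq:main}. The argument for $E_k$ is the same.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $\beta:=m/(2m-2)$ and $s\in\mathbb R$. A rate which equals $\exp(-k^\beta(\log k)^{-s})$ for large $k$ is guaranteed for $e_k$ if and only if $s>1-\beta$. For the subspaces of Theorem \ref{thm:main}(iii), every $y_0\notin M_1^\perp$ and every $\varepsilon>0$, we have
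\[
 e_k(y_0)\ge\exp(-\varepsilon k^\beta)\qquad\text{for all sufficiently large }k .
\]
Both statements hold for $E_k$ with $\beta:=1/2+1/m$.
\end{corollary}

\begin{proof}
Since $(1-\beta)p=1$, the series in Theorem \ref{thm:main}(i) has terms $k^{-1}(\log k)^{-sp}$. This gives the first statement. For the second, let $\|y_0\|=1$. The sequence $\omega_k:=|\log e_k(y_0)|$ is nondecreasing, so
\[
 k\Big(\frac{\omega_k}{2k}\Big)^p\le\sum_{l\ge k}\Big(\frac{\omega_l}l\Big)^p\to0 .
\]
Thus $\omega_k=o(k^\beta)$. For $E_k$, replace $p$ by $q$.
\end{proof}

\begin{remark}[Increments and Distances]
The criterion in Theorem \ref{thm:main}(i) also applies to the other two quantities studied in \cite{RZ}, the increment and the average distance to the subspaces. Indeed,
\[
 \|y_k-y_{k+1}\|\le\sum_{j=1}^md(y_k,M_j)\le m\,e_k(y_0).
\]
In the example, the left-hand side equals $e_k(y_0-y_1)$, and $P_1(y_0-y_1)=AP_1y_0\ne0$ whenever $P_1y_0\ne0$.
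\end{remark}

\begin{remark}\label{rem:reverse}
Traversing the subspaces of Theorem \ref{thm:main}(iii) in the order $1,m,m-1,\ldots,2$ replaces $S$ by $S^*$. The reproducing kernels of $\mathcal K$ give eigenvectors of $S^*$ with eigenvalues $\bar z^m$, $z\in\Delta$, and their span is dense. So the reversed method converges linearly on a dense set, while the original one does so only on $M_1^\perp$.
\end{remark}

\section{Varying Order of Projections}\label{sec:order}

Remark \ref{rem:reverse} raises the question of what remains when the starting point is chosen before the order. Given indices $i_1,i_2,\ldots$, put
\[
 x_n:=P_{i_n}\cdots P_{i_1}y_0 .
\]
We call a sequence of vectors \emph{fast} if its $n$-th term has norm $\mathcal O(n^{-1/2-\varepsilon})$ for some $\varepsilon>0$. For cyclic orders it is immaterial here whether we count projections or cycles.

Our second example is related to the fact that the domains of a sectorial operator and of its adjoint may intersect trivially \cite{AT}. Let $\mathcal K$ be the complex $L^2$ space of the unit circle. Let $\chi_+$ and $\chi_-$ be the indicator functions of the upper and lower half-circles, acting by multiplication. Let $G$ multiply the $l$-th Fourier coefficient by $\tau2^{-|l|}$, where $\tau:=\frac15\sin(2\pi/m)$. Then $G$ is self-adjoint and injective, with norm $\tau$. We apply Lemma \ref{lem:model} to
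\begin{equation}\label{eq:second}
 B_\pm:=G\chi_\pm G,\qquad B_0:=I-G^2 .
\end{equation}
With this choice,
\begin{equation}\label{eq:Zs}
 I-Z_s=G\big((1-\zeta^s)\chi_++(1-\zeta^{-s})\chi_-\big)G .
\end{equation}
Every $Z_s$ is invertible, because $\|I-Z_s\|\le2\tau^2<1$. For $u\in\mathcal K$ and a sequence $\mathbf s=(s_n)_{n\ge1}$ in $\mathbb Z/m\mathbb Z$, the \emph{orbit} of $u$ is given by $u_0:=u$ and $u_n:=Z_{s_n}u_{n-1}$. We write $\lambda_n:=1-\zeta^{s_n}$.

\begin{lemma}\label{lem:rigid}
Every orbit satisfies
\begin{equation}\label{eq:energy}
 \sum_{n>N}\|\lambda_nGu_{n-1}\|^2\le2\|u_N\|^2,\qquad N\ge0 .
\end{equation}
If the orbit is fast, then the series
\[
 v_+:=\sum_{n\ge1}\lambda_nGu_{n-1},\qquad v_-:=\sum_{n\ge1}\bar\lambda_nGu_{n-1}
\]
converge. Their sums are the same for all sequences $\mathbf s$ for which the orbit of $u$ is fast.
\end{lemma}

\begin{proof}
By \eqref{eq:Zs} and the identity $2\re\lambda_n=|\lambda_n|^2$,
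\begin{align*}
 \|u_{n-1}\|^2-\|u_n\|^2&=2\re\langle(I-Z_{s_n})u_{n-1},u_{n-1}\rangle-\|(I-Z_{s_n})u_{n-1}\|^2\\
 &\ge(1-\tau^2)\|\lambda_nGu_{n-1}\|^2 .
\end{align*}
Summation gives \eqref{eq:energy}. Suppose that $\|u_n\|=\mathcal O(n^{-1/2-\varepsilon})$. The Cauchy--Schwarz inequality on dyadic blocks yields
\[
 \sum_{n>N}\|\lambda_nGu_{n-1}\|\le\sum_{j\ge0}(2^{j+1}N)^{1/2}\|u_{2^jN}\|=\mathcal O(N^{-\varepsilon}).
\]
So both series converge. Splitting them at $N$, we see that the $l$-th Fourier coefficients of $v_\pm$ are $\mathcal O(N2^{-|l|}+N^{-\varepsilon})$, uniformly in $l$ and $N$. The choice $N=\lceil2^{|l|/2}\rceil$ shows that they decay exponentially. Hence $v_\pm$ are real analytic on the circle. On the other hand, \eqref{eq:Zs} gives
\begin{equation}\label{eq:repr}
 u=\sum_{n\ge1}(u_{n-1}-u_n)=G(\chi_+v_++\chi_-v_-).
\end{equation}
As $G$ is injective, $u$ determines $v_+$ on the upper half-circle and $v_-$ on the lower one. By analyticity, it determines both functions everywhere.
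\end{proof}

\begin{theorem}\label{thm:order}
For every $m\ge3$ there are closed subspaces $M_1,\ldots,M_m$ of $\ell^2$, with $M=\{0\}$, such that each $y_0\ne0$ has the following properties.
\begin{enumerate}[(i)]
\item For some ordering of the subspaces, the iterates \eqref{int:yk} satisfy
\[
 \limsup_{k\to\infty}k^{1/2+\varepsilon}\|y_k\|=\infty\qquad\text{for all }\varepsilon>0 .
\]
\item If $i_1,i_2,\ldots$ are independent and uniform on $\{1,\ldots,m\}$, then almost surely either $x_1=0$ or $\limsup_{n\to\infty} n^{1/2+\varepsilon}\|x_n\|=\infty$ for all $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the subspaces determined by \eqref{eq:second}. By \eqref{eq:energy}, the operator $Z_1^m$ has no nonzero fixed point, so $M=\{0\}$. Write $x_1=V_{i_1}u$ and $s_n:=i_{n+1}-i_n$. Then \eqref{eq:model} gives $\|x_{n+1}\|=\|u_n\|$.

\emph{(i).} Since $\bigcap_jM_j^\perp=\{0\}$, we can choose $i_1$ so that $u\ne0$. The constant sequences $s_n\equiv1$ and $s_n\equiv-1$ correspond to two cyclic orders. Suppose that both orbits of $u$ are fast. The first gives $v_+=-\zeta v_-$, and the second gives $v_+=-\bar\zeta v_-$, with the same $v_\pm$ by Lemma \ref{lem:rigid}. As $\zeta\ne\bar\zeta$, we get $v_\pm=0$. Then $u=0$ by \eqref{eq:repr}, a contradiction.

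\emph{(ii).} Conditionally on $i_1$, the $s_n$ are independent and uniform. Suppose that the orbit of some $u\ne0$ is fast with positive probability. By L\'evy's zero--one law, the conditional probability of this event exceeds $1-1/(2m)$ for some fixed values of $s_1,\ldots,s_n$. Replacing $u$ by the corresponding $u_n\ne0$, we may assume that the orbit of $u$ is fast with probability greater than $1-1/(2m)$. Then, with probability greater than $1/2$, a random sequence $\mathbf s$ makes the orbit of $u$ fast for both of the extended sequences $(0,\mathbf s)$ and $(1,\mathbf s)$. Call this event $\Omega$.

For $u'\in\mathcal K$, with orbit $(u'_n)$ under $\mathbf s$, put
\[
 \Lambda_N(u'):=\sum_{n=1}^N(\lambda_n-\bar\lambda_n)Gu'_{n-1}.
\]
This is linear in $u'$. The summands are martingale differences, since $\lambda_n-\bar\lambda_n$ has mean zero and is independent of $s_1,\ldots,s_{n-1}$. Their orthogonality and \eqref{eq:energy} give
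\begin{equation}\label{eq:martingale}
 \mathbb E\|\Lambda_N(u')\|^2\le8\|u'\|^2 .
\end{equation}
On $\Omega$, we compute $v_+-v_-$ along $(0,\mathbf s)$ and along $(1,\mathbf s)$. By Lemma \ref{lem:rigid},
\[
 \lim_{N\to\infty}\Lambda_N(u)=(\bar\zeta-\zeta)Gu+\lim_{N\to\infty}\Lambda_N(Z_1u).
\]
Thus $\Lambda_N(u-Z_1u)\to(\bar\zeta-\zeta)Gu$ on $\Omega$. Since $|\bar\zeta-\zeta|=10\tau$, Fatou's lemma, \eqref{eq:martingale} and \eqref{eq:Zs} lead to
\[
 \tfrac12\cdot100\,\tau^2\|Gu\|^2\le8\|u-Z_1u\|^2\le32\,\tau^2\|Gu\|^2 .
\]
This is impossible, because $Gu\ne0$.
\end{proof}

\begin{remark}
The exponent $1/2$ is sharp in both parts. For (i), this is Theorem \ref{thm:RZ}. For (ii), it follows from a standard argument for randomized subspace correction; compare \cite{GO}. Let $x=\sum_jz_j$ with $z_j\in M_j^\perp$. Projecting $x$ onto $M_j$ amounts to replacing $z_j$ by $z_j-(I-P_j)x$, which changes $\|x\|^2+\sum_l\|z_l\|^2$ by $-2\langle z_j,x\rangle$. The average of this change over $j$ is $-\frac2m\|x\|^2$. Hence $\sum_n\mathbb E\|x_n-P_My_0\|^2<\infty$ for $y_0\in Y$. As the errors are nonincreasing, they are almost surely $o(n^{-1/2})$.
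\end{remark}

\begin{remark}
In Theorem \ref{thm:order}(ii), the exceptional null set depends on $y_0$. We have not determined which rates are guaranteed on a dense set when a nonperiodic order is fixed in advance.
\end{remark}

\section*{Appendix}

We record the two passages between real and complex spaces used above.

Let $\mathcal H$ be real. In its complexification $\mathcal H+\ii\mathcal H$, the projection onto $M_j+\ii M_j$ sends $x+\ii x'$ to $P_jx+\ii P_jx'$, and similarly for $M$. The polynomials $Q_j$ are real and $\|x+\ii x'\|^2=\|x\|^2+\|x'\|^2$. Therefore the subspace \eqref{eq:D} of the complexified problem is $D+\ii D$, and its density implies that of $D$.

Conversely, a complex Hilbert space is a real one under the inner product $\re\langle\cdot,\cdot\rangle$. This changes neither the norm nor the projection onto a closed complex subspace, and so it does not change the iterates. The spaces given by Lemma \ref{lem:model} are separable and infinite-dimensional. Hence both examples may be placed in the real space $\ell^2$.

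\end{document}
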